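# A COMPUTATIONAL BARRIER TO ORACLE UNCERTAINTY QUANTIFICATION FOR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with an arbitrary design, Belitser and Ghosal constructed credible balls that have oracle size everywhere and cover the mean under an excessive bias restriction. We show that, under the nonuniform exponential time hypothesis, no polynomial-time procedure has both properties. We construct a fixed sequence of $n\times p$ designs, with $\log p\le(\log n)^3$, on which the oracle estimation rate is attained in polynomial time at every parameter. On these designs, every efficiently computable radius that gives coverage under the restriction is, along a subsequence, at least of order $n^{1/4}$ at a parameter with zero excessive bias and polylogarithmic oracle rate. This holds even after unlimited preprocessing of the design. The order $n^{1/4}$ is sharp, because it is attainable in polynomial time without any restriction.

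## 1. Introduction.

Consider the model
$$Y=X\theta+Z,\qquad Z\sim N_n(0,\mathrm I),$$
where $X$ is a known $n\times p$ matrix. A confidence ball for an unrestricted mean in $\mathbb R^n$ must have radius at least of order $n^{1/4}$, however accurately the mean can be estimated (Li [18], Baraud [2]). Nickl and van de Geer [20] studied the corresponding obstruction in sparse regression.

The excessive bias restriction (EBR) removes this obstruction by excluding deceptive parameters. For sparse normal means, see Belitser and Nurushev [4] and Castillo and Szabó [9]. Belitser and Ghosal [3] proved that under EBR the radius can be reduced to the oracle rate $r(\theta)$, with no condition on $X$. Their posterior involves exponentially many models, and their supplement proposes simulated annealing and Metropolis sampling to explore them.

We ask how much of this guarantee survives a polynomial limit on computation. To isolate the cost of uncertainty quantification, we consider designs on which oracle estimation is easy. We construct such designs on which, under a standard complexity hypothesis, the entire term $n^{1/4}$ returns.

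The mechanism is as follows. If a mean vector needs many predictors, EBR tolerates a bias that the data cannot reveal, and the radius must allow for it. If it needs few, the radius must be small. A ball with both properties therefore reveals how many predictors are needed. An accurate estimator need not reveal this.

Most computational lower bounds in regression concern estimation or selection. Foster, Karloff and Thaler [13] proved hardness of selection when the sparsity may be exceeded by a factor $2^{\log^{1-\delta}p}$. Zhang, Wainwright and Jordan [24] and Lin, Mirrokni and Woodruff [19] related hardness to conditioning, and Buhai, Ding and Tiegel [8] treated estimators that need not be sparse. For inference, Xie and Huang [23] gave evidence of a barrier for linear functionals when the design covariance is unknown. Diakonikolas et al. [11] proved statistical query lower bounds for adaptive confidence sets under contamination. These results do not address EBR or oracle-size balls for a known design.

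Section 2 contains the results and Section 3 discusses them. The proofs are in Sections 4–6.

## 2. Main results.

**2.1. Oracle rate and EBR.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the size of the support. Let $\mathcal I$ be the family of nonempty $I\subseteq[p]$ that index linearly independent columns of $X$, and let $H_I$ project onto their span. Put $V(I)=|I|\log(ep/|I|)$ and
$$r_\tau^2(I,\theta)=\|(\mathrm I-H_I)X\theta\|^2+\tau V(I),\qquad r^2(\theta)=\min_{I\in\mathcal I}r_1^2(I,\theta).$$
A $\tau$-oracle $I_o^\tau$ minimizes $r_\tau^2(I,\theta)$, with ties broken in any way. The EBR class is
$$\Theta_{\rm eb}(t,\tau)=\{\theta:\|(\mathrm I-H_{I_o^\tau})X\theta\|^2\le tV(I_o^\tau)\}.$$

The result of [3] is that, for $\tau$ above a fixed constant and any $t,\delta>0$, there are a center $\hat\mu$, a radius $\hat\rho$ and a constant $L$ not depending on $X$ such that
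$$\inf_{\theta\in\Theta_{\rm eb}(t,\tau)}P_\theta(\|\hat\mu-X\theta\|\le\hat\rho)\ge1-\delta,\qquad \inf_{\theta\in\mathbb R^p}P_\theta(\hat\rho\le Lr(\theta))\ge1-\delta. \tag{2.1}$$

**2.2. Computation.** Call a sequence of radii *efficient* if they are output in binary by Boolean circuits of size $p^{O(1)}$. The inputs are independent random bits and binary digits $\lfloor2^{-e}Y_i\rfloor\bmod2$, $e\in\mathbb Z$, of the data. The circuits may depend on $X$ in any way. We place no computational restriction on the center.

A randomized polynomial-time algorithm gives such a circuit on $\{\|Y\|\le n^5\}$. Our lower bound involves only means of norm at most $n^4$, so it applies to all such algorithms.

Let $\mathcal F_v$ be the set of formulas in conjunctive normal form on $v$ variables, with at most three literals per clause and each variable in at most three clauses.

**Hypothesis (H).** No sequence of circuits of size $2^{o(v)}$ decides satisfiability on $\mathcal F_v$.

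The nonuniform exponential time hypothesis says that, for some $c>0$, 3-SAT on $v$ variables has no circuits of size $O(2^{cv})$. It implies (H), by the sparsification lemma of Impagliazzo, Paturi and Zane [15] and the splitting of variables in Tovey [22].

**2.3. Upper and lower bounds.** Section 2.4 defines two sequences of designs indexed by $v\to\infty$, with $n\to\infty$. Each comes with a sparsity level $k$. For an absolute constant $C$, they satisfy, respectively,

- **(A)** $\log p\le(\log n)^3$ and $k\le(\log n)^C$;
- **(B)** $p\le n^{C(\log\log n)^2}$ and $k=n^{o(1)}$.

Both theorems hold for either sequence. The first needs no complexity hypothesis.

**THEOREM 1.** *For all large $v$, given the factorization (2.4) of $X$, the following can be computed in polynomial time.*

(i) *An estimator $\hat\mu$ with $E_\theta\|\hat\mu-X\theta\|^2\le Cr^2(\theta)$ for all $\theta\in\mathbb R^p$, where $C$ is absolute.*

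(ii) *For each $\delta\in(0,1)$, a randomized ball with center $\tilde\mu$ and radius $\tilde\rho$ such that*
$$\inf_{\theta\in\mathbb R^p}P_\theta\big(\|\tilde\mu-X\theta\|\le\tilde\rho\le C_\delta\{r(\theta)+n^{1/4}\}\big)\ge1-\delta .$$

**THEOREM 2.** *Assume* (H). *Fix $t,\tau>0$ and $0<\delta<\gamma\le1$. Let $\hat\mu$ be any center and $\hat\rho$ an efficient radius with*
$$\liminf_{v\to\infty}\ \inf_{\theta\in\Theta_{\rm eb}(t,\tau),\ \|X\theta\|\le n^4}P_\theta(\|\hat\mu-X\theta\|\le\hat\rho)\ge\gamma .$$
*Then for infinitely many $v$ there is $\theta\in\Theta_{\rm eb}(0,\tau)$, with $\|\theta\|_0\le k$ and $\|X\theta\|\le n^4$, such that*
$$P_\theta\big(\hat\rho\ge\tfrac14\sqrt\delta\,n^{1/4}\big)\ge\gamma-\delta .$$

At this parameter $r^2(\theta)\le k\log(ep)$. This bound is polylogarithmic in case (A) and $n^{o(1)}$ in case (B). Since $r(\theta)\ge1$ always, the two theorems give the following.

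**COROLLARY 1.** *Assume* (H) *and fix $t,\tau>0$ and $\delta\in(0,1/2)$. On these designs, a polynomial-time ball satisfying (2.1) with $L=L_n$ must have $\limsup\,(\log L_n/\log n)\ge1/4$. The value $L_n=O(n^{1/4})$ is attainable.*

**2.4. The designs.** In case (A), put $d=2\lceil\sqrt v\rceil$ and $m=\lceil\sqrt d\rceil$. In case (B), put $d=2\lceil\log^2v\rceil$ and $m=\lceil\sqrt{\log v}\rceil$. Let $h$ be the least power of two with
$$h\ge d^{16},\qquad \log h\ge C_0\,v\log v/d^2,$$
where $C_0$ is the absolute constant fixed in Lemma 2. Set
$$p=h^{3dm},\quad k=4d^2h^4,\quad K=(h/8)^m,\quad n_0=\lceil C_1K\log p\rceil,\quad n=2n_0,$$
with $C_1\ge1$ an absolute constant chosen below.

In both cases $\log n\sim m\log h$. Moreover, $\log h\asymp\log v$ in case (A) and $\log h\asymp v/\log^3v$ in case (B). This gives the relations (A) and (B), as well as
$$\log p=o(v),\qquad n^2\le p,\qquad K=n^{1-o(1)},\qquad h=n^{o(1)}. \tag{2.2}$$
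Throughout, $v$ is large. In particular, $d\ge1000$, $2m+1\le d$ and $K\ge h^7$.

The main step is the following unconditional construction. For $\varphi\in\mathcal F_v$, let $k_\varphi=k$ if $\varphi$ is satisfiable, and $k_\varphi=K$ otherwise.

**PROPOSITION 1.** *There is a matrix $B$, depending only on $v$, with entries in $\{0,\pm1\}$, at most $p/4$ columns, no zero row, and at most three nonzero entries per column. There is also a circuit of size $p^{O(1)}$ that maps each $\varphi\in\mathcal F_v$ to a zero-one vector $b_\varphi$ with $h^2$ ones, such that:*

(i) *$b_\varphi=B\vartheta$ for some $\vartheta$ with $\|\vartheta\|_0=k_\varphi$;*

(ii) *$\|B\vartheta-b_\varphi\|_1\ge1/K$ whenever $\|\vartheta\|_0<k_\varphi$.*

Replace $B$ by ${\rm diag}(B,\mathrm I)$ so that it has exactly $p-n_0$ columns, and extend $b_\varphi$ by zeros. Properties (i) and (ii) persist, and $B$ now has $N\le3(p-n_0)$ rows.

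By the restricted isometry theorem for random sign matrices (Baraniuk et al. [1]), for a sufficiently large absolute $C_1$ there is an $n_0\times N$ matrix $\Phi$ with entries $\pm n_0^{-1/2}$ such that
$$\tfrac12\|x\|\le\|\Phi x\|\le\tfrac32\|x\|\qquad\text{whenever }\|x\|_0\le4K. \tag{2.3}$$
Fix such a matrix and define
$$X=DS,\qquad D={\rm diag}(\Phi,\mathrm I_{n_0}),\qquad S={\rm diag}(B,\mathrm I_{n_0}). \tag{2.4}$$
The matrix $D$ has at most $3p$ columns, all of unit length, and it also satisfies (2.3). Each predictor is a signed sum of at most three columns of $D$.

## 3. Discussion.

*Posterior computation.* Theorem 2 covers any radius obtained from a polynomial-time run of simulated annealing or Metropolis sampling. The proposal, starting point and cooling schedule may all be tuned to $X$. Under (H), no such implementation of [3] retains (2.1) on our designs. Theorem 1 shows that the accuracy of the posterior mean can nevertheless be matched up to a constant.

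*Strength of the restriction.* The designs do not depend on $t$, $\tau$ or the procedure. Taking $t$ smaller, taking $\tau$ larger, or lowering the coverage to any fixed positive level does not improve the exponent $1/4$.

*The reduction.* Three features of Proposition 1 are needed together. Bounded column weight keeps estimation easy. The relation $k=K^{o(1)}$ gives the sharp exponent. Independence of $B$ from $\varphi$ permits a fixed design. We know of no earlier reduction with all three.

Placing the instance in the target vector is familiar from hardness with preprocessing; see Khot, Popat and Vishnoi [16] and Feige and Jozeph [12]. Comparing rows with columns is the basic test for product codes (Ben-Sasson and Sudan [5]). Our use of expanders to prevent cancellation follows Berinde et al. [6]. The new ingredient is Lemma 4, which assembles locally consistent signed weights into global ones.

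*Limitations.* The lower bound is conditional and holds along a subsequence. The designs are specially constructed, and $p$ is superpolynomial in $n$, though only slightly in case (B). We do not settle the case $p=n^{O(1)}$, and we make no hardness claim for typical random designs.

## 4. Proof of Theorem 1.

Part (i) applies the usual Lasso argument [7, 17] to $D$ in place of $X$. Write $\mu=X\theta$ and $\lambda=\lceil5\sqrt{\log p}\rceil$. Let $\hat a$ minimize $\frac12\|Y-Da\|^2+\lambda\|a\|_1$, and let $\hat\mu$ be the projection of $D\hat a$ onto the ball with center $Y$ and radius $2\sqrt n$. The minimization is a convex quadratic program. The map $Y\mapsto\hat\mu$ is Lipschitz, so finite precision affects only constants.

The event
$$\mathcal E=\{\|D^\top Z\|_\infty\le\lambda/2,\ \|Z\|\le2\sqrt n\}$$
fails with probability at most $6p^{-2}+e^{-n/2}$. We always have $\|\hat\mu-\mu\|\le2\sqrt n+\|Z\|$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $O(1)$ to the risk.

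Let $I=I_o^1$. Since $|I|\le n\le\sqrt p$, we have $V(I)\ge\frac12|I|\log p$. If $|I|>K/768$, then $r^2(\theta)$ is at least a constant multiple of $n$, and the claim follows.

Otherwise, write $H_I\mu=Da$, where $a$ has support $J$ with $|J|\le3|I|\le K/256$. Put $x=\hat a-a$. Optimality of $\hat a$ gives $\langle D\hat a-Y,Dx\rangle\le\lambda(\|a\|_1-\|\hat a\|_1)$. Hence, on $\mathcal E$,
$$\|D\hat a-\mu\|^2+\|Dx\|^2\le\|Da-\mu\|^2+3\lambda\|x_J\|_1-\lambda\|x_{J^c}\|_1. \tag{4.1}$$

Split $x$ into blocks of $4K$ coordinates in decreasing order of magnitude. The Euclidean norms of all blocks after the first sum to at most $\|x\|_1/\sqrt{4K}$. Thus (2.3) gives
$$\|Dx\|\ge\tfrac12\|x\|-\|x\|_1/\sqrt K .$$
If $\|x_{J^c}\|_1\le3\|x_J\|_1$, then $\|x\|_1\le4\sqrt{|J|}\,\|x\|$. It follows that $\|Dx\|\ge\|x\|/4$, and so $3\lambda\|x_J\|_1\le\|Dx\|^2+36\lambda^2|J|$. In the opposite case, the last two terms of (4.1) have a negative sum. In both cases,
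$$\|D\hat a-\mu\|^2\le\|(\mathrm I-H_I)\mu\|^2+108\lambda^2|I|\le Cr^2(\theta).$$
On $\mathcal E$ the ball onto which we project contains $\mu$, so projection does not increase the error. This proves (i).

For (ii) we use risk estimation, as in Robins and van der Vaart [21] and in [4]. Draw an independent $Z_1\sim N_n(0,\mathrm I)$. The vectors $Y_\pm=Y\pm Z_1$ are independent $N_n(\mu,2\mathrm I)$. Set
$$\tilde\mu=\sqrt2\,\hat\mu(Y_+/\sqrt2),\qquad R=\|\tilde\mu-\mu\|^2,\qquad T=\|Y_--\tilde\mu\|^2-2n.$$
By (i), $E_\theta R\le2Cr^2(\theta)$.

Given $Y_+$, the statistic $T$ has mean $R$ and variance $8n+8R$. Put $a_n=4\sqrt{n/\delta}+8/\delta$. Chebyshev's inequality gives $|T-R|\le R/2+a_n$ with probability at least $1-\delta/2$. On that event, $\tilde\rho^2=2(T+a_n)_+$ lies between $R$ and $3R+4a_n$. Markov's inequality for $R$ completes the proof. $\square$

## 5. Proof of Theorem 2.

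Put $\varrho^2=\delta/(2\sqrt{n_0})$. For $\varphi\in\mathcal F_v$ and $\xi\in\{\pm1\}^{n_0}$, define
$$\mu_\varphi=(n^3\sqrt{n_0}\,\Phi b_\varphi,\ 0),\qquad \mu_{\varphi,\xi}=\mu_\varphi+(0,\varrho\xi).$$
These vectors lie in the column space of $X$. By (2.2) and (2.3), their norms are at most $n^4$. The vector $\mu_\varphi$ has integer coordinates and equals $X\theta$ for some $\theta$ with $\|\theta\|_0=k_\varphi$. Membership of an EBR class depends only on $X\theta$, so we apply the notion to mean vectors.

**LEMMA 1.** *For all large $v$, the following hold. If $\varphi$ is satisfiable, then $\mu_\varphi$ belongs to $\Theta_{\rm eb}(0,\tau)$. If it is not, then every $\mu_{\varphi,\xi}$ belongs to $\Theta_{\rm eb}(t,\tau)$.*

PROOF. Let $\mu$ be the vector in question. There is $I_*\in\mathcal I$ with $|I_*|\le k_\varphi$ whose span contains $\mu_\varphi$. Its squared bias for $\mu$ is zero in the first case and at most $\varrho^2n_0\le\sqrt n$ in the second. The value of $r_\tau^2$ at $I_*$ is therefore at most $(1+\tau)n$.

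If $\|\vartheta\|_0<k_\varphi$, then $x=B\vartheta-b_\varphi$ has at most $4K$ nonzero entries and $\|x\|_1\ge1/K$. Hence $\|\Phi x\|\ge1/(4K^{3/2})$. By rescaling $\vartheta$ and considering the first $n_0$ coordinates, we see that every model with fewer than $k_\varphi$ predictors has squared bias at least $n^6n_0/(16K^3)\ge n^3$.

Every $\tau$-oracle thus has at least $k_\varphi\ge|I_*|$ elements. Since $V(I)$ increases with $|I|$, the bias of the oracle cannot exceed that of $I_*$. This proves the first claim. The second follows because $\sqrt n\le tK\le tV(I_o^\tau)$ for large $v$. $\square$

PROOF OF THEOREM 2. Write $P_\varphi$ and $P_{\varphi,\xi}$ for the corresponding laws, including any randomization. Put
$$\rho_*=\tfrac14\sqrt\delta\,n^{1/4}\le\tfrac12\varrho\sqrt{n_0},\qquad q(\varphi)=P_\varphi(\hat\rho\ge\rho_*).$$

Let $\xi$ be uniform. The $\chi^2$-divergence of the mixture $E_\xi P_{\varphi,\xi}$ from $P_\varphi$ is
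$$\cosh(\varrho^2)^{n_0}-1\le e^{\delta^2/8}-1\le\delta^2/4 .$$
Their total variation distance is therefore at most $\delta/4$.

On the event $A_\xi=\{\|\hat\mu-\mu_{\varphi,\xi}\|<\rho_*\}$, the signs of the last $n_0$ coordinates of $\hat\mu$ differ from $\xi$ in fewer than $n_0/4$ places. The law $P_\varphi$ does not involve $\xi$, so Hoeffding's inequality gives $E_\xi P_\varphi(A_\xi)\le e^{-n_0/8}$. The likelihood ratio $dP_{\varphi,\xi}/dP_\varphi$ has second moment $e^{\varrho^2n_0}$. By the Cauchy–Schwarz inequality,
$$E_\xi P_{\varphi,\xi}(A_\xi)\le\exp(\sqrt{n_0}/4-n_0/16)\to0 .$$

A ball that covers $\mu_{\varphi,\xi}$ has $\hat\rho\ge\rho_*$ unless $A_\xi$ occurs. By Lemma 1 and the coverage assumption, for all large $v$,
$$q(\varphi)\ge\gamma-\delta/2\qquad\text{for every unsatisfiable }\varphi\in\mathcal F_v. \tag{5.1}$$
Suppose the conclusion of the theorem fails. By Lemma 1 again, for all large $v$,
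$$q(\varphi)<\gamma-\delta\qquad\text{for every satisfiable }\varphi\in\mathcal F_v. \tag{5.2}$$

Draw $v^2$ independent copies of $Z$ and of the random bits. Evaluate $\hat\rho$ at $\mu_\varphi+Z$ for each copy, and let $\hat q(\varphi)$ be the fraction of values that are at least $\rho_*$. There are $2^{O(v\log v)}$ formulas. By Hoeffding's inequality and a union bound, some realization has $|\hat q(\varphi)-q(\varphi)|\le\delta/8$ for all $\varphi$ and has all noise coordinates bounded by $n$. Fix this realization.

Since $\mu_\varphi$ is an integer vector, the fractional digits of $\mu_\varphi+Z$ are now constants, and the other digits are obtained by integer addition. The sign matrix $\sqrt{n_0}\,\Phi$ can be built into the circuit. Hence a circuit of size $p^{O(1)}=2^{o(v)}$ computes $\hat q(\varphi)$ from $\varphi$. By (5.1) and (5.2), comparing $\hat q(\varphi)$ with $\gamma-3\delta/4$ decides satisfiability. This contradicts (H). $\square$

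## 6. Proof of Proposition 1.

We first express satisfiability through conditions on the rows and columns of a matrix. We then encode these conditions by real linear equations and describe their sparse approximate solutions. The last step reduces the column weight to three.

**6.1. Rows and columns.** Let $F$ be the field with $h$ elements. Let $\Pi$ be the $(d/2)\times d$ matrix for which $\Pi W$ is the lower half of $W\in F^{d\times d}$.

**LEMMA 2.** *If $C_0$ is large enough, there are sets $R_i,C_j\subseteq F^d$, $i,j\in[d]$, and a polynomial-time map $\varphi\mapsto\Psi_\varphi\in F^{(d/2)\times d}$ with the following property. Let $\mathcal W$ consist of the matrices whose $i$th row is in $R_i$ and whose $j$th column is in $C_j$ for all $i,j$. Then $\varphi\in\mathcal F_v$ is satisfiable if and only if $\Pi W=\Psi_\varphi$ for some $W\in\mathcal W$.*

PROOF. Let $g=\lceil\sqrt v\rceil$. Divide the variables, independently of $\varphi$, into $g$ groups of size at most $g$. Consider $g\times9g$ arrays in which each cell is either blank or holds a clause with an assignment of its variables that satisfies it.

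Call row $i$ admissible if its assignments agree on the variables of group $i$. Call a column admissible if cells holding the same clause hold the same assignment. The *skeleton* of an array is obtained by erasing the assignments.

Each clause of $\varphi$ shares a group with fewer than $9g$ other clauses. Color the clauses greedily with $9g$ colors so that clauses sharing a group get different colors. Define the skeleton of $\varphi$ by putting each clause of color $j$ in cell $(i,j)$ for every group $i$ that it meets.

This skeleton extends to an array with admissible rows and columns exactly when $\varphi$ is satisfiable. Indeed, the columns give each clause a single satisfying assignment, and the rows make these assignments agree. The converse is immediate.

Cut the array into a $(d/2)\times d$ grid of rectangles. Since $d\le2g$, each has $O(v/d^2)$ cells. Each cell takes $O(\log v)$ bits, so for large $C_0$ a rectangle can be encoded by one element of $F$. The upper half of $W$ will encode the rectangles, and the lower half their skeletons.

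For $i\le d/2$, let $R_i$ consist of the encodings of the $i$th horizontal strip with admissible rows. For $i>d/2$, let $R_i=F^d$. Let $C_j$ consist of the vectors whose upper half encodes the $j$th vertical strip with admissible columns, and whose lower half encodes its skeleton. Finally, let $\Psi_\varphi$ encode the skeleton of $\varphi$. $\square$

**6.2. Hashing signed weights.** For a real function $x$ on a finite set, put
$$|x|_*=\sum_z\min\{|x(z)|,1\}.$$
This satisfies the triangle inequality and is at most $\min\{\|x\|_0,\|x\|_1\}$.

The *image* of $x$ under a map is obtained by summing $x$ over each fiber. Taking an image cannot increase $|x|_*$, and it preserves $|x|_*$ if the map is injective on the support of $x$. For functions on matrices, $L\star x$ and $x\star L^\top$ denote the images under $z\mapsto Lz$ and $z\mapsto zL^\top$.

Let $\mathcal U$ be the field with $h^2$ elements, which contains $F$. We write $E_u$ and $E_w$ for uniform averages over $\mathcal U$. Put $\epsilon=d^2m/h$.

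**LEMMA 3.** *There are matrices $G_w\in F^{2m\times d}$, $w\in\mathcal U$, with the following property. Let $x$ be a real function on $F^{a\times d}$, where $a\le d$ and $\|x\|_0\le h^m$. For each $w$ one can set some values of $x$ to zero, obtaining $x^w$, so that $z\mapsto zG_w^\top$ is injective on the support of $x^w$ and*
$$E_w|x-x^w|_*\le\epsilon|x|_*. \tag{6.1}$$
*Consequently,*
$$E_w|x\star G_w^\top|_*\ge(1-2\epsilon)|x|_*. \tag{6.2}$$
*By transposition, the same holds for left multiplication by $G_w$ on $F^{d\times a}$.*

PROOF. We use the expander theorem of Guruswami, Umans and Vadhan [14, Theorem 3.3]. Let $P$ be an irreducible polynomial of degree $d$ over $\mathcal U$. For a polynomial $f$ of degree less than $d$, put
$$G_wf=\big((f^{h^i}\bmod P)(w)\big)_{0\le i<m}\in\mathcal U^m .$$
The theorem states that every set $T$ of at most $h^m$ such polynomials satisfies
$$\sum_w|G_wT|\ge\big(|\mathcal U|-(d-1)(h-1)m\big)|T| .$$
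In particular, $E_w|G_wT|\ge(1-dm/h)|T|$.

Restrict the coefficients of $f$ to $F$, and identify $\mathcal U^m$ with $F^{2m}$. Raising to the power $h$ is $F$-linear, so $G_w$ is a matrix over $F$. This way of obtaining linearity appears in Cheraghchi [10].

Suppose that at most $h^m$ vectors in $F^d$ carry nonnegative weights. List them by decreasing weight, and discard each one whose image under $G_w$ has already appeared. Among the first $l$ vectors, the average number discarded is at most $l\,dm/h$. Summation by parts shows that the average discarded weight is at most a fraction $dm/h$ of the total.

Now give each matrix $z$ the weight $\min\{|x(z)|,1\}$. For each $i\le a$ and each value of the first $i-1$ rows, apply the preceding rule to the total weights of the possible $i$th rows. Discard $z$ if it is discarded for some $i$. The average weight lost is at most $(adm/h)|x|_*$.

Two distinct retained matrices have different images in the first row in which they differ. This proves injectivity and (6.1). Finally, $|x\star G_w^\top|_*\ge|x|_*-2|x-x^w|_*$, which gives (6.2). $\square$

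**6.3. The linear equations.** For $i\in[d]$ and $u\in\mathcal U$, let $L_{iu}$ be the matrix with first row $e_i^\top$ and remaining rows $G_u$. A *configuration* $\Xi$ consists of the following $\ell=2dh^2$ real functions, called its *blocks*:

- for $i\in[d]$ and $u\in\mathcal U$, a function $\alpha_{iu}$ on the matrices $z\in F^{(2m+1)\times d}$ whose first row is in $R_i$;
- for $j\in[d]$ and $w\in\mathcal U$, a function $\beta_{jw}$ on the matrices $y=(y^0,Q)$ with $y^0\in C_j$ and $Q\in F^{d\times2m}$.

Let $\bar\beta_{jw}$ be the image of $\beta_{jw}$ under $(y^0,Q)\mapsto Q$. Consider, for all indices, the equations
$$\alpha_{iu}\star L_{jw}^\top=L_{iu}\star\beta_{jw},\qquad \bar\beta_{jw}=\bar\beta_{1w}. \tag{6.3}$$
Each real function $\omega$ on $\mathcal W$ gives an exact solution $\Xi^\omega$, with blocks $L_{iu}\star\omega$ and $\omega\star L_{jw}^\top$.

Call $\Xi$ *$\eta$-consistent* if the two sides of every identity in (6.3) differ by at most $\eta$ in $|\cdot|_*$. Let $M(\Xi)$ be the largest value of $|\cdot|_*$ among its blocks.

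**LEMMA 4.** *Let $\Xi$ be $\eta$-consistent, with every block supported on at most $s\le h^m/2$ points. Then there is $\omega:\mathcal W\to\mathbb R$ with $\|\omega\|_0\le s$ and*
$$M(\Xi-\Xi^\omega)\le34d^3\eta+h^{-1/2}M(\Xi).$$

PROOF. Write $M=M(\Xi)$. Lemma 3 provides restrictions $\alpha_{iu}^w$ and $\beta_{jw}^u$. Right multiplication by $G_w^\top$ is injective on the support of the first, and left multiplication by $G_u$ is injective on the support of the second.

Fix $w$ such that $E_u\sum_i|\alpha_{iu}-\alpha_{iu}^w|_*\le d\epsilon M$. Define
$$\Delta_u=\eta+\sum_i|\alpha_{iu}-\alpha_{iu}^w|_*+\sum_j|\beta_{jw}-\beta_{jw}^u|_*,\qquad \Delta=\eta+2d\epsilon M.$$
Then $E_u\Delta_u\le\Delta$.

*Step 1: a global function for each $u$.* For all $i,j$,
$$|\alpha_{iu}^w\star L_{jw}^\top-L_{iu}\star\beta_{jw}^u|_*\le\Delta_u .$$
Call $y$ in the support of $\beta_{jw}^u$ *matched* if, for every $i$, some $z_i$ in the support of $\alpha_{iu}^w$ satisfies $z_iL_{jw}^\top=L_{iu}y$.

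The map $y\mapsto L_{iu}y$ is injective on the support of $\beta_{jw}^u$. Hence the points that fail for a given $i$ contribute at most $\Delta_u$ to $|\beta_{jw}^u|_*$. The restriction $\tilde\beta_j$ to the matched points therefore satisfies
$$|\beta_{jw}-\tilde\beta_j|_*\le(d+1)\Delta_u. \tag{6.4}$$

For a matched point $y=(y^0,Q)$, the matching equations read
$$z_iG_w^\top=L_{iu}Q,\qquad z_ie_j=L_{iu}y^0. \tag{6.5}$$
By injectivity, the first equation determines $z_i=z_i(Q)$, independently of $j$. The second then gives $y_i^0=z_i(Q)_{1j}$. So for each $j$ there is at most one matched point $y_j(Q)$ with a given $Q$.

Let $\nu_j$ be the image of $\tilde\beta_j$ under $(y^0,Q)\mapsto Q$. By consistency and (6.4), $|\nu_j-\nu_1|_*\le(2d+3)\Delta_u$. Let $\nu$ be the restriction of $\nu_1$ to the intersection of the supports of all the $\nu_j$. The part of $\nu_1$ outside the support of $\nu_j$ has size at most $|\nu_j-\nu_1|_*$. Hence
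$$|\nu-\nu_j|_*\le d(2d+3)\Delta_u\qquad\text{for all }j. \tag{6.6}$$

For $Q$ in the support of $\nu$, let $W(Q)$ be the matrix whose $i$th row is the first row of $z_i(Q)$. By (6.5),
$$W(Q)L_{jw}^\top=y_j(Q),\qquad L_{iu}W(Q)=z_i(Q).$$
In particular, $W(Q)\in\mathcal W$ and $W(Q)G_w^\top=Q$.

Let $\omega_u$ be the image of $\nu$ under $Q\mapsto W(Q)$. Then $\|\omega_u\|_0\le s$. The functions $\omega_u\star L_{jw}^\top$ and $\tilde\beta_j$ are the images of $\nu$ and $\nu_j$ under $y_j$. So (6.4) and (6.6) give
$$|\beta_{jw}-\omega_u\star L_{jw}^\top|_*\le3d^2\Delta_u. \tag{6.7}$$

The function $L_{1u}\star\omega_u$ vanishes outside the support of $\alpha_{1u}^w$. On that support, right multiplication by $L_{1w}^\top$ is injective. Applying it to the difference of the two functions, and using consistency and (6.7), gives
$$|\alpha_{1u}^w-L_{1u}\star\omega_u|_*\le\Delta_u+3d^2\Delta_u.$$
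Therefore
$$|\alpha_{1u}-L_{1u}\star\omega_u|_*\le4d^2\Delta_u. \tag{6.8}$$

*Step 2: removing the dependence on $u$.* Fix $u,u'$. Each fiber of $W\mapsto WG_w^\top$ contains at most one support point of $\omega_u$ and at most one of $\omega_{u'}$. If these are two different matrices, they differ in some column $j$. Thus, for each fiber, some map $W\mapsto WL_{jw}^\top$ is injective on the support points in that fiber. Different fibers have disjoint images under each of these maps. Summing over fibers and using (6.7), we get
$$|\omega_u-\omega_{u'}|_*\le\sum_j|(\omega_u-\omega_{u'})\star L_{jw}^\top|_*\le3d^3(\Delta_u+\Delta_{u'}).$$

Choose $u'$ with $\Delta_{u'}\le\Delta$, and set $\omega=\omega_{u'}$. Denote the blocks of $\Xi-\Xi^\omega$ by $\alpha'$ and $\beta'$. By (6.8),
$$E_u|\alpha'_{1u}|_*\le4d^2\Delta+6d^3\Delta\le7d^3\Delta .$$

*Step 3: passing to all blocks.* The configuration $\Xi-\Xi^\omega$ is $\eta$-consistent, and each of its blocks has at most $2s\le h^m$ support points. Since $L_{1u}$ contains $G_u$, inequality (6.2) gives, for every $j$ and $w'$,
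$$|\beta'_{jw'}|_*\le2E_u|L_{1u}\star\beta'_{jw'}|_*\le2(E_u|\alpha'_{1u}|_*+\eta)\le16d^3\Delta .$$
In the same way, for every $i$ and $u$,
$$|\alpha'_{iu}|_*\le2(E_{w'}|\beta'_{1w'}|_*+\eta)\le34d^3\Delta .$$
Finally, $34d^3\Delta=34d^3\eta+68d^4\epsilon M$, and $68d^4\epsilon\le d^8/h\le h^{-1/2}$. $\square$

**LEMMA 5.** *Let $\Xi$ be $\eta$-consistent, with every block supported on at most $K$ points. Then there is $\omega:\mathcal W\to\mathbb R$ with $\|\omega\|_0<h^m$ and*
$$M(\Xi-\Xi^\omega)\le68d^3\eta+h^{-1/2}.$$

PROOF. Apply Lemma 4 to the successive remainders $2m+1$ times. The bound on the block supports at most doubles at each step. Since $2^{2m}K\le h^m/2$, every application is allowed.

The sum $\omega$ of the functions obtained has at most $(2^{2m+1}-1)K<h^m$ support points. The bound on $M$ follows from the recursion, because $M(\Xi)\le K\le h^m$. This is the reason for the truncation in $|\cdot|_*$: no bound on the size of the coefficients is needed. $\square$

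**6.4. Completion of the proof.** For each $w\in\mathcal U$, introduce a further unknown function $\sigma_w$ on $F^{(d/2)\times2m}$. To (6.3) add the equations
$$\Pi\star\bar\beta_{1w}+\sigma_w=\mathbf 1_{\Psi_\varphi G_w^\top},\qquad w\in\mathcal U, \tag{6.9}$$
where $\mathbf 1_z$ is the indicator of the point $z$.

Only the right-hand side depends on $\varphi$. It has $h^2$ ones and is computable by a circuit of size $p^{O(1)}$. All coefficients are $0$ or $\pm1$. A value of a block occurs in at most $dh^2+d\le\ell$ scalar equations, and a value of $\sigma_w$ occurs in one.

Replace each value of a block by a *chain* of $\ell$ copies, and each value of a $\sigma_w$ by a chain of $K/h^2$ copies. Use a different copy for each occurrence, and add equations saying that consecutive copies are equal. Delete the equations $0=0$, and write the resulting system as $B\vartheta=b_\varphi$.

Each column of $B$ has at most three nonzero entries. Since $k=\ell^2$, the number of columns is at most
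$$kh^{d(2m+1)}+Kh^{dm}\le p/4 .$$

*Proof of* (i). If $\varphi$ is satisfiable, take $W$ from Lemma 2. Use $\Xi^\omega$ with $\omega=\mathbf 1_W$, and let every $\sigma_w=0$. This solution has $\ell^2=k$ nonzero copies. Otherwise, take $\Xi=0$ and $\sigma_w=\mathbf 1_{\Psi_\varphi G_w^\top}$. This solution has $K$ nonzero copies.

*Proof of* (ii). Suppose that $\|\vartheta\|_0<k_\varphi$ and $\|B\vartheta-b_\varphi\|_1<1/K$. Call a chain *full* if none of its copies is zero. Give each original unknown the value of its first copy if its chain is full, and the value zero otherwise.

Every copy differs from the assigned value by at most the sum of the absolute differences along its chain. The resulting $(\Xi,\sigma)$ therefore satisfies (6.3) and (6.9) with total $\ell_1$-error at most $\ell/K\le\eta$, where $\eta=d^{-4}$.

Suppose first that $\varphi$ is satisfiable. Then $\|\vartheta\|_0<\ell^2\le K/h^2$. So every $\sigma_w$ vanishes, and at least one of the $\ell$ blocks vanishes. However, (6.9) shows that the values of each $\beta_{1w}$ sum to at least $1-\eta$. The first equation in (6.3), used twice, then shows that the values of every block sum to at least $1-3\eta$. This is a contradiction.

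Now suppose that $\varphi$ is unsatisfiable. Every block has fewer than $K$ support points, and
$$\sum_w\|\sigma_w\|_0<h^2. \tag{6.10}$$
Take $\omega$ from Lemma 5, and put $x=\Pi\star\omega-\mathbf 1_{\Psi_\varphi}$. Then $\|x\|_0\le h^m$. By (6.9), for every $w$,
$$|x\star G_w^\top+\sigma_w|_*\le\eta+68d^3\eta+h^{-1/2}\le0.1. \tag{6.11}$$
Together with (6.10), this gives
$$E_w|x\star G_w^\top|_*\le1.1. \tag{6.12}$$

By (6.10), some $\sigma_w$ vanishes. For this $w$, inequality (6.11) implies $|\Pi\star\omega|_*\ge0.9$. By Lemma 2, $\Pi\star\omega$ vanishes at $\Psi_\varphi$, so $|x|_*\ge1.9$. Then (6.2) gives
$$E_w|x\star G_w^\top|_*\ge1.9(1-2\epsilon)>1.1,$$
which contradicts (6.12). $\square$
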